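# Prefetching and Caching in Parallel Disk Systems: An Approximation Scheme for Elapsed Time and Hardness of Stall Time on Two Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the two standard objectives of offline integrated prefetching and caching can be approximated on parallel disks. The fetch time and the cache size are part of the input. For the elapsed time we give a polynomial-time approximation scheme that works for any number $D$ of disks and uses no extra cache. For the stall time we show that, already on two disks, it is NP-hard to decide whether a sequence can be served from a given initial cache without stalling. More generally, for every fixed $D\ge2$ and $\delta>0$, it is NP-hard to approximate the stall time of $n$ requests within $n^{1-\delta}$, even with $\lfloor D/2\rfloor-1$ extra cache locations. Hence, unless P = NP, the $\Theta(D)$ extra locations used by the known stall time algorithms are necessary.

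## 1 Introduction

A program that reads from several disks can hide much of their latency by loading blocks before they are needed. Every such prefetch takes a cache location away from a block that may be used again, so the disks compete for the same space. Integrated Prefetching and Caching (IPC) is the problem of resolving this competition optimally when the accesses are known in advance.

We use the model of Cao et al. [6] and Kimbrel and Karlin [11]. Each block is read-only and is stored on one of $D$ disks. The cache has $k\ge1$ locations and initially holds a given set $C_0$ of blocks, which may be empty. Requests $\sigma(1),\dots,\sigma(n)$ are served in order. Each takes one time unit, during which the requested block has to be in cache. A fetch takes $F$ time units and occupies a cache location from the moment it starts. Each disk performs one fetch at a time, and all events happen at integer times. The *elapsed time* is the time at which $\sigma(n)$ is finished, and the *stall time* is the elapsed time minus $n$. We allow blocks to be evicted before their location is needed, and we allow the processor to wait voluntarily. Neither changes the optimum.

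The single disk problem is well understood. Albers, Garg and Leonardi [2] solved it by linear programming, Albers and Witt [3] by multicommodity flows, and Dürr and Hurand [7] by a single min-cost flow computation. For parallel disks, Kimbrel and Karlin [11] approximated the elapsed time within $1+DF/k$, which is close to 1 only if $k$ is much larger than $DF$. Optimal algorithms are known in a different model, which counts synchronous I/O steps and ignores their overlap with computation [8, 10].

The known algorithms for the stall time on parallel disks enlarge the cache. With $D-1$ extra locations, a $D$-approximation is given in [2]. With the same extra space, [3] obtains a 2-approximation for constant $D$ and a 1.5-approximation for $D=2$. Albers and Büttner [1] match the optimal stall time with $2(D-1)$ extra locations. On the negative side, Ambühl and Weber [4] proved that the stall time is APX-hard and the elapsed time NP-hard when the number of disks is part of the input. To our knowledge, three questions have remained open. Does the elapsed time admit an approximation scheme? Is IPC tractable for a fixed number of disks? Is the extra cache needed? We answer all three.

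In Sec. 2 we give a polynomial-time approximation scheme for the elapsed time. It uses exactly the given cache, and $D$, $F$ and $k$ are arbitrary. The main tool is a splicing lemma: a partial schedule that is nowhere behind another schedule can be continued by that schedule after a pause of two fetch times, however different their cache contents are. We borrow three ideas. These are time reversal [8, 11], the separation of disk slots from the blocks assigned to them [7], and the use of random offsets to limit the number of leader changes [9].

In Sec. 3 we prove that IPC is strongly NP-hard on two disks, so there is no fully polynomial scheme unless P = NP. The reduction can be nested within itself, and each further pair of disks defeats one further cache location. For fixed $D\ge2$ and $\delta>0$ it is therefore NP-hard to approximate the stall time within $n^{1-\delta}$ using fewer than $\lfloor D/2\rfloor$ extra locations. For two disks this shows that the single extra location in [2, 3] separates a constant factor from essentially no guarantee. For $D\ge3$ it determines the necessary extra space up to a factor of two, and we leave the exact number open. The reduction uses a fetch time that grows polynomially with the instance.

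The two sections are independent, and each has its own notation.

## 2 Approximating the Elapsed Time

We read schedules backwards in time and describe them by the times at which requests are served. The algorithm extends such a description in phases, using exhaustive search within each phase. There are two obstacles. First, a phase may leave the disks in a state that is bad for the future. We show that a short pause repairs this. Second, the extension that reaches a late request fastest may be slow on earlier requests, and this can hurt in later phases. We show that several extensions can be merged into one that is nearly fastest on all requests.

### 2.1 Timelines

Fix an integer $r\ge20$ and let $\varepsilon=1/r$. Let OPT be the optimal elapsed time. We may assume that some requested block is not in $C_0$, so that $\mathrm{OPT}\ge F$. We may also assume $k\le n+|C_0|$. Set
$$\gamma=\max\{1,\lfloor\varepsilon F\rfloor\},\qquad f=\lceil F/\gamma\rceil .$$
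Then $f\le3r$. A *frame* consists of $\gamma$ time units, so a fetch fits into $f$ frames.

Let $R_j=\{\sigma(n+1-j)\}$ for $1\le j\le n$. Let $R_{n+1}$ consist of $C_0$ and enough new dummy blocks on disk 1 to make $|R_{n+1}|=k$. Let $N_d(a,j)$ be the number of blocks of disk $d$ in $R_a\cup\dots\cup R_j$.

A *slot set* is a set $S$ of nonnegative integers whose pairwise differences are at least $f$. Slot $s$ stands for the frames $s,\dots,s+f-1$. The number of slots lying strictly between frames $x$ and $y$ is
$$w_S(x,y)=|\{s\in S: x<s,\ s+f\le y\}| .$$

**Definition 1.** *A* timeline *of length $p\le n+1$ is a sequence of integers $0\le T_1\le\dots\le T_p$ in which no value occurs more than $\gamma$ times, and in which $T_n<T_{n+1}$ if $p=n+1$. Given slot sets $S_1,\dots,S_D$, put*
$$v_d(a,j)=N_d(a,j)-w_{S_d}(T_a,T_j),\qquad c_d(j)=\max_{1\le a\le j}v_d(a,j).$$
*We call $c_d(j)$ the* load *of disk $d$ at $j$. The slot sets are a* witness *for $T$ if $\sum_d c_d(j)\le k$ for all $j\le p$. A timeline with a witness is* feasible.

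Loads are nonnegative, and adding slots never increases them. Prefixes of feasible timelines are feasible.

**Lemma 2.** *(a) From a feasible timeline $T$ of length $n+1$ and a witness, one can compute a schedule with cache size $k$ and elapsed time at most $\gamma T_{n+1}$.*

*(b) There is a feasible timeline $T^*$ of length $n+1$ with $\gamma T^*_{n+1}\le(1+3\varepsilon)\,\mathrm{OPT}$.*

*Proof.* (a) We simulate a buffer that is initially empty. In frame $t$ we add the blocks of all $R_j$ with $T_j=t$, in order of $j$. At the end of a slot of disk $d$, call a buffered block of disk $d$ *eligible* if it was not requested in any frame of the slot. If there are eligible blocks, we remove one whose next request is furthest away, as in Belady's rule [5].

We claim that after $R_j$ is added, the buffer holds at most $c_d(j)$ blocks of disk $d$. Consider the slots of $d$ that end before frame $T_j$. Call such a slot *useful* if it removes a block that is not requested again up to $R_j$. If all are useful, let $a=1$. Otherwise let $s$ be the last one that is not useful, and let $a$ be the least index with $T_a\ge s$.

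In the second case, every block of $d$ in the buffer at the end of slot $s$ occurs in $R_a\cup\dots\cup R_j$. For ineligible blocks this holds by definition, and for eligible blocks it holds because the slot was not useful. The same is true of blocks added later, up to $R_j$. So in both cases the $w_{S_d}(T_a,T_j)$ slots between $T_a$ and $T_j$ remove distinct blocks counted by $N_d(a,j)$. None of these returns up to $R_j$, and all blocks of $d$ in the buffer are also counted by $N_d(a,j)$. Hence the buffer holds at most $v_d(a,j)$ blocks of $d$, proving the claim.

Thus the buffer never holds more than $k$ blocks. As $|R_{n+1}|=k$, its content just before frame $T_{n+1}$ is a subset of $C_0$. Now play frames $T_{n+1}-1,\dots,0$ in this order, with the buffer as the cache. A removal becomes a fetch during its slot, and an addition becomes an eviction after its frame. No block is requested while it is being fetched, and each frame has room for its at most $\gamma$ requests. This is the required schedule.

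(b) Reverse an optimal schedule in time. Then $R_j$ is served in an interval $[t_j,t_j+1)$ for $j\le n$, and we set $t_{n+1}=\mathrm{OPT}$. Each fetch becomes an interval $[s,s+F)$. Consider a block of $R_a\cup\dots\cup R_j$ that occupies no cache location while $R_j$ is served, or, if $j=n+1$, that is not in $R_{n+1}$. It has a fetch with $t_a<s$ and $s+F\le t_j$. Therefore $N_d(a,j)$ minus the number of such fetches on disk $d$ is at most the number of locations held by disk $d$ at $j$. These numbers sum to at most $k$. If $\gamma=1$, we can take $T^*=t$.

Otherwise $\gamma\le\varepsilon F$. Let $\rho=(1+2\varepsilon)/\gamma$. Since $(f+1)\gamma\le F+2\gamma$, we have $\rho F\ge f+1$. Set $T^*_j=\lfloor\rho t_j\rfloor$ for $j\le n$ and $T^*_{n+1}=\lfloor\rho\,\mathrm{OPT}\rfloor+1$. Replace each fetch $[s,s+F)$ by the slot $\lfloor\rho s\rfloor+1$. No frame receives more than $\gamma$ requests, and the slots of a disk are at least $f$ apart. A fetch with $t_a<s$ and $s+F\le t_j$ yields a slot strictly between $T^*_a$ and $T^*_j$. So $T^*$ is feasible, and $\gamma T^*_{n+1}\le(1+2\varepsilon)\mathrm{OPT}+\gamma\le(1+3\varepsilon)\mathrm{OPT}$. □

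### 2.2 Splicing and Merging Timelines

For any timeline and any slot set, and for $a\le a'\le j\le j'$, we have
$$v_d(a,j')-v_d(a',j')\ \le\ v_d(a,j)-v_d(a',j). \tag{1}$$
Indeed, $N_d(a,j)-N_d(a',j)$ counts the blocks of $R_a\cup\dots\cup R_{a'-1}$ that do not occur in $R_{a'}\cup\dots\cup R_j$, so it is nonincreasing in $j$. On the other hand, $w_{S_d}(T_a,y)-w_{S_d}(T_{a'},y)$ is nondecreasing in $y$. By (1), once $a'$ attains the maximum in a load, smaller indices can be ignored in all later loads.

The computations in the next lemma take time polynomial in the input size and the frame numbers involved.

**Lemma 3.** *Let $T$ be a feasible timeline of length $p\le n$. From any witness for $T$ one can compute a* normalized *witness $\hat S_1,\dots,\hat S_D$ with the following property. Let $U$ be any feasible timeline of length $q>p$, and let $\ell\ge0$ be an integer with $T_a\le U_a+\ell$ for all $a\le p$. Then*
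$$T'=(T_1,\dots,T_p,\ U_{p+1}+\ell+2f,\ \dots,\ U_q+\ell+2f)$$
*is feasible. It has a witness, computable from one for $U$, whose slots ending before frame $T'_{p+1}$ are exactly those of the normalized witness. In particular, the two agree on all slots $s\le T_p$.*

*Proof.* We treat each disk separately and drop the index $d$.

*Normalization.* Add slots to the given set until it has the form $S=\{s_1<s_2<\cdots\}$ with $s_i-s_{i-1}<2f$ for all $i\ge1$, where $s_0=-f$. For $m\ge0$ let
$$S^m=\{s_1,\dots,s_m\}\cup\{s_m+f,\ s_m+2f,\ \dots\}.$$
Take the least $m$ for which the loads at $1,\dots,p$ under $S^m$ are at most those under $S$. It exists, because every $m$ with $s_m\ge T_p$ qualifies. Put $\hat S=S^m$, and write $\hat v,\hat c$ for the values under $\hat S$.

We claim that there are $a^*\le j^*\le p$ such that

1. $\hat v(a^*,j^*)=\hat c(j^*)$, and
2. beyond $T_{a^*}$, the set $\hat S$ coincides with a residue class modulo $f$.

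If $m=0$, take $a^*=j^*=1$. Otherwise the minimality of $m$ gives $a^*\le j^*\le p$ whose term $\tilde v(a^*,j^*)$ under $S^{m-1}$ exceeds the load at $j^*$ under $S$. Hence
$$\tilde v(a^*,j^*)\ \ge\ \hat c(j^*)+1\ \ge\ \hat v(a^*,j^*)+1. \tag{2}$$
So $\hat S$ has more slots between $T_{a^*}$ and $T_{j^*}$ than $S^{m-1}$ has. But $\hat S$ arises from $S^{m-1}$ by delaying all slots $s\ge s_{m-1}+f$ by a common amount less than $f$. This can increase the count only if $T_{a^*}\ge s_{m-1}+f$. Beyond $T_{a^*}$, each of the two sets then coincides with a residue class, which gives 2. The two counts therefore differ by at most one. So equality holds throughout (2), which gives 1.

*Splicing.* Let $S^U$ be the slot set of this disk in a witness for $U$. Let $\theta=T'_{p+1}$, and note that $\theta\ge T_p+2f$. For $T'$ we use the slot set
$$\{s\in\hat S: s+f\le\theta\}\ \cup\ \{s+\ell+2f: s\in S^U,\ s>U_{p+1}\}.$$
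The loads at $j\le p$ are those under $\hat S$. For $j>p$ we show that no term $v(a,j)$ exceeds the load of $U$ at $j$.

If $a>p$, the term is the same as for $U$.

If $a^*\le a\le p$, then by 2 the number of slots of the first group between $T_a$ and $\theta$ is at least
$$\Big\lfloor\frac{\theta-T_a-f}{f}\Big\rfloor\ \ge\ \Big\lfloor\frac{U_{p+1}-U_a}{f}\Big\rfloor+1 .$$
This is at least the number of $s\in S^U$ with $U_a<s\le U_{p+1}$. Every other slot counted by $w_{S^U}(U_a,U_j)$ reappears in the second group, between $T_a$ and $T'_j$. So the term is at most the corresponding term for $U$.

If $a<a^*$, then (1) and 1 give $v(a,j)\le v(a^*,j)$, which has just been bounded.

Summing over the disks shows that $T'$ is feasible. □

Set $\lambda=r^3f$ and $\Delta=r\lambda$. Thus $\lambda=\varepsilon\Delta$ and $\Delta\le3r^5$. An *extension* of a timeline $T$ is a feasible timeline of length at most $n$ that has $T$ as a prefix.

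**Lemma 4.** *Let $T$ be feasible of length $p$. Suppose we are given a family of extensions of $T$, with witnesses, all of whose values are at most $T_p+\Delta$. Let $q>p$ be their maximum length. For $p<j\le q$ let $E_j$ be the least $j$-th value of a member of the family. Then one can compute an extension $V$ of length $q$, with a witness, such that*
$$E_j\le V_j\le E_j+4\lambda\qquad(p<j\le q).$$

*Proof.* The sequence $E_j$ is nondecreasing and lies in $[T_p,T_p+\Delta]$. Split $p+1,\dots,q$ into at most $r$ groups of consecutive indices, such that $E_j$ varies by at most $\lambda$ within a group. Let $q_i$ be the last index of group $i$. Let $U^i$ be a member of the family, truncated to length $q_i$, with $U^i_{q_i}=E_{q_i}$. Then $U^i_j\le E_j+\lambda$ for all $j$ in group $i$.

Choose offsets $\xi_i\in\{0,\dots,\lambda-1\}$ independently and uniformly. Let
$$Z_j=\min\{U^i_j+\xi_i: q_i\ge j\},$$
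so that $E_j\le Z_j\le E_j+2\lambda$. The least $i$ attaining the minimum is the *leader* at $j$.

The leader can change from $j$ to $j+1$ for two reasons. Either $j$ is one of the $q_i$, which happens at most $r-1$ times, or two timelines $i<i'$ change order. Their order at $j$ is decided by whether $U^i_j-U^{i'}_j\le\xi_{i'}-\xi_i$. It changes with probability at most
$$\big((U^i_{j+1}-U^i_j)+(U^{i'}_{j+1}-U^{i'}_j)\big)/\lambda .$$
Summed over $j$, this is at most $2\Delta/\lambda=2r$. So the expected number of maximal runs with a common leader is at most $r+2r\binom r2\le r^3$. By trying all offsets we find a choice with at most $r^3$ runs.

Define $V_j=Z_j+2fh$ for $j$ in the $h$-th run. We prove feasibility run by run. Let $i$ be the leader of run $h$, and let $\ell=\xi_i+2f(h-1)$. Every index $a$ before this run satisfies $V_a\le U^i_a+\ell$. For $a\le p$ this holds because $V_a=T_a=U^i_a$, and for $a>p$ because $Z_a\le U^i_a+\xi_i$. Lemma 3, applied to $U^i$ truncated at the end of the run, appends exactly the values $U^i_j+\ell+2f=V_j$. Finally, $V_j\le Z_j+2fr^3\le E_j+4\lambda$. □

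### 2.3 The Algorithm

Let $T$ be feasible of length $p<n$, and fix a normalized witness. An extension of $T$ is *local* if its values are at most $T_p+\Delta$ and it has a witness that agrees with the normalized one on all slots $s\le T_p$.

**Lemma 5.** *(a) All local extensions can be listed, with witnesses, in time $D\,(n+k)^{O(\Delta)}$.*

*(b) Their maximum length $q$ exceeds $p$. If $q<n$, every local extension of length $q$ has last value greater than $T_p+\Delta-2f$.*

*Proof.* (a) A candidate is determined by the number of new requests in each of the frames $T_p,\dots,T_p+\Delta$. So there are at most $(n+1)^{\Delta+1}$ candidates. Fix one. On each disk there are at most $2^\Delta$ ways to add slots starting in $T_p+1,\dots,T_p+\Delta$. These do not affect the loads at $j\le p$.

Among requests in the same frame, $c_d(j)$ is nondecreasing in $j$. It therefore suffices to check the last request of each frame. Each choice of slots for one disk yields a vector of at most $\Delta+1$ loads. We must pick one vector per disk so that the sum is at most $k$ in every coordinate. Dynamic programming over the disks decides this, with the partial sums in $\{0,\dots,k\}^{\Delta+1}$ as states.

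(b) Take a local extension of length $j<n$ with last value $y\le T_p+\Delta-2f$. For example, $T$ itself is one. We show that it can be prolonged. Delete all slots $s>y$ from its witness, add slot $y+f$ on every disk, and place $R_{j+1}$ in frame $y+2f$. Every term with $a\le j$ gains a slot. Hence
$$c_d(j+1)\le\max\{c_d(j)-1,0\}+N_d(j+1,j+1).$$
Some disk has $c_d(j)\ge1$, and $|R_{j+1}|=1$. So the new loads sum to at most $k$. □

The algorithm works as follows.

1. Search all timelines of length $n+1$ with values at most $\Delta$, by the method of Lemma 5(a). If one is feasible, take a feasible one with least $T_{n+1}$ and go to step 4.
2. Start with $T=(0)$. While $T$ has length less than $n$, perform a *phase*: normalize the witness, list the local extensions, and replace $T$ by the timeline $V$ that Lemma 4 computes from them.
3. Normalize the witness once more. Append the least $T_{n+1}>T_n$ for which it remains a witness.
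4. Output the schedule given by Lemma 2(a).

**Theorem 6.** *The elapsed time in IPC admits a polynomial-time approximation scheme that uses no extra cache, with $D$, $F$, $k$ and $C_0$ part of the input. For input size $I$, a $(1+\varepsilon)$-approximation is computed in time $I^{O(\varepsilon^{-5})}$.*

*Proof.* Let $T^*$ be as in Lemma 2(b). If step 1 succeeds, then $T_{n+1}\le T^*_{n+1}$. So suppose it fails, in which case $T^*_{n+1}>\Delta$.

The *lag* of the current timeline is the least $\ell\ge0$ with $T_a\le T^*_a+\ell$ for all its indices $a$. Initially it is 0. Consider a phase that starts with length $p$ and lag $\ell$ and ends with length $q$. We claim that
$$E_j\le T^*_j+\ell+2f\qquad(p<j\le q).$$
If the right-hand side exceeds $T_p+\Delta$, this is immediate. Otherwise Lemma 3, applied to the first $j$ values of $T^*$, gives a local extension whose $j$-th value equals the right-hand side. By Lemma 4, the phase therefore increases the lag by at most $2f+4\lambda\le5\varepsilon\Delta$.

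By Lemma 5(b) and $V_q\ge E_q$, each phase but the last increases the last value of the timeline by more than $\Delta-2f\ge\Delta/2$. So there are at most $1+2T_n/\Delta$ phases, and the final lag satisfies $\ell\le5\varepsilon\Delta+10\varepsilon T_n$.

Lemma 3 with $p=n$ and $U=T^*$ shows that the value $T^*_{n+1}+\ell+2f$ is admissible in step 3. Hence
$$T_{n+1}\ \le\ T^*_{n+1}+6\varepsilon\Delta+10\varepsilon T_{n+1}.$$
Using $\Delta<T^*_{n+1}$ and Lemma 2, the elapsed time is at most
$$\frac{(1+6\varepsilon)(1+3\varepsilon)}{1-10\varepsilon}\,\mathrm{OPT}=(1+O(\varepsilon))\,\mathrm{OPT}.$$
There are at most $n$ phases, all frame numbers are $O(n\Delta)$, and $\Delta=O(\varepsilon^{-5})$. Rescaling $\varepsilon$ finishes the proof. □

## 3 Hardness of Approximating the Stall Time

A disk that works at nearly full rate starts one fetch in every period of length $F$. Whether it starts slightly early or slightly late encodes a bit. An early fetch occupies a location sooner. It also meets an earlier deadline, which allows a block to be evicted many periods before. The shared cache adds up these effects for two disks and thereby imposes an inequality on four bits.

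We first show that systems of such inequalities are NP-hard. We then encode them so that a violated inequality overloads the cache in many consecutive periods. During these periods, other disks can run an entire copy of the construction.

### 3.1 Two-Track Systems

**Definition 7.** *A* two-track system *has cells $0,\dots,N-1$ and two lags $L_1,L_2$ with $1\le L_1,L_2<N$. Cell $i$ has unknowns $x_i,y_i\in\{0,1\}$. Some cells $i\ge1$ are* tied, *which requires $x_i\le x_{i-1}$ and $y_i\le y_{i-1}$. Some cells $i<N-\max\{L_1,L_2\}$ carry one* test
$$x_i+y_i+c_i\ \le\ \alpha_i\,x_{i+L_1}+\beta_i\,y_{i+L_2}, \tag{3}$$
*where $c_i\in\{-1,0,1\}$ and $\alpha_i,\beta_i\in\{0,1\}$ are constants.*

**Lemma 8.** *It is NP-hard to decide whether a two-track system has a solution.*

*Proof.* Take a CNF formula with clauses $0,\dots,m-1$. Let $l_0,\dots,l_{h-1}$ be all literals over its variables, where $l_b$ and $l_{b+1}$ are complementary for even $b$. For $0\le a\le m$ and $0\le b<h$ define cells
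$$A(a,b)=3(ah+b),\qquad B(a,b)=A(a,b)+1,\qquad C(a,b)=A(a,b)+2 .$$
Append $3h+1$ further cells without constraints. Let $L_1=3h+1$ and $L_2=3$. All $C$-cells are tied. The tests are as follows, where $x,y$ are the unknowns of the cell itself and brackets denote truth values.

| Cell | Test |
|---|---|
| $A(a,b)$, $a<m$ | $x+y+[b=0]\le[l_b\text{ in clause }a]\,x_{B(a+1,b)}+[b<h-1]\,y_{A(a,b+1)}$ |
| $B(a,b)$, $a<m$ | $x+y\le x_{C(a+1,b)}$ |
| $B(m,b)$, $b$ even | $x+y\le y_{B(m,b+1)}$ |
| $B(m,b)$, $b$ odd | $x+y-1\le0$ |

All of them have the form (3).

In a solution, the second row and the ties give $x_{B(a,b)}\le x_{B(a+1,b)}$. Summing the tests of $A(a,0),\dots,A(a,h-1)$ shows that clause $a$ contains a literal $l_b$ with $x_{B(a+1,b)}=1$, and hence with $x_{B(m,b)}=1$. The last two rows give $x_{B(m,b)}+x_{B(m,b+1)}\le1$ for even $b$. So the literals with $x_{B(m,b)}=1$ can all be made true, and they satisfy the formula.

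Conversely, take a satisfying assignment. Let $x_{B(a,b)}=x_{C(a,b)}$ be the value of $l_b$. For even $b$, let $y_{B(m,b+1)}$ be the value of $l_b$. For $a<m$ and $b\ge1$, let $y_{A(a,b)}=1$ exactly if none of $l_0,\dots,l_{b-1}$ is a true literal of clause $a$. Set all other unknowns to 0. Then all ties and tests hold. □

### 3.2 Encoding a System on Pairs of Disks

For the moment we allow several blocks to be requested at once. *Step* $\tau$ is the time interval $[\tau,\tau+1)$, and a fetch takes $f$ steps. We write $(j,\varphi)$ for the step $jf+\varphi$, where $0\le\varphi<f$. We call $j$ its *period* and $\varphi$ its *phase*.

**Definition 9.** *A* pattern *with parameters $M,w$ specifies a set of requested blocks for each pair $(j,\varphi)$ with $0\le j<M$ and $0\le\varphi<w$. It can be used with any integer $f\ge w$.*

*An* execution *consists of fetches and evictions at real times, with at most one fetch at a time per disk, such that every requested block is in cache at some moment of its step. It may begin at any time with any cache content, may involve other blocks, and has unlimited cache. It is* strict *if all events happen at integer times and requested blocks are in cache throughout their steps.*

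*The* occupancy *of a set of blocks at step $\tau$ is the number of locations they occupy immediately before time $\tau$.*

**Lemma 10.** *Fix $g\ge0$. Given a two-track system, one can construct in polynomial time a pattern on $2g$ disks, its parameters $M,w$, and an integer $\kappa$, such that the following holds for every $f\ge w$.*

*(a) If the system has a solution, there is a strict execution within $[0,Mf]$ that begins and ends with an empty cache and never occupies more than $\kappa$ locations.*

*(b) If it has no solution, then in every execution the blocks of the pattern have occupancy at least $\kappa+g$ at some step $(j,\varphi)$ with $0\le j<M$ and $0\le\varphi<w$.*

*Proof.* For $g=0$ take the empty pattern, $M=w=1$ and $\kappa=0$. Suppose that $P,M,w,\kappa$ have been constructed for $g$. We construct $P',M',w',\kappa'$ for $g+1$, using two new disks that we call 1 and 2.

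*Construction.* Put
$$H=2M+2,\qquad K=2NH,\qquad \Lambda=(L_1+L_2+1)H,\qquad W=K+\Lambda,$$
$$M'=W+NH+1,\qquad w'=N(w+1)+1,\qquad \kappa'=\kappa+2K .$$
Cell $i$ receives the $H$ periods starting with $J_i=W+iH$. It also receives a phase $\varphi_i$. We set $\varphi_0=1$. We set $\varphi_i=\varphi_{i-1}$ if $i$ is tied, and $\varphi_i=\varphi_{i-1}+w+1$ otherwise. In each period of cell $i$, the step with phase $\varphi_i-1$ is *early* and the step with phase $\varphi_i+w$ is *late*. Let $\mathcal S$ be the set of all $K$ early and late steps.

The *probes* of a cell $i$ that carries a test are the steps
$$t=(J_i+m,\ \varphi_i+p),\qquad 0\le m<M,\quad 0\le p<w .$$
With such a probe we associate two later steps,
$$u_1(t)=(J_{i+L_1}+M+1+m-c_i,\ \ \alpha_i\varphi_{i+L_1}),$$
$$u_2(t)=(J_{i+L_2}+M+1+m,\ \ \beta_i\varphi_{i+L_2}).$$
The period of $u_d(t)$ belongs to cell $i+L_d$ and is at least $J_{i+L_d}+M$. Each $u_d$ is nondecreasing in $t$. If $e_d$ denotes the period of $u_d(t)$ minus the period of $t$, then
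$$e_1+e_2=\Lambda-c_i. \tag{4}$$

The pattern $P'$ has three parts.

- For $d\in\{1,2\}$ and $s\in\mathcal S$ there is a block $b_{d,s}$ on disk $d$. It is requested in step $s+f$, and in every probe $t$ with $u_d(t)\le s$ or $t\ge s+f$.
- There are $\Lambda$ *ballast* blocks on disk 1, which are requested in every probe.
- For every cell $i$ with a test there is a copy of $P$ on the old disks. It uses fresh blocks and is shifted by $J_i$ periods and $\varphi_i$ phases.

We call the $2K+\Lambda$ blocks of the first two parts *new*. All periods used are below $M'$ and all phases below $w'$, and the construction does not depend on $f\ge w'$. We have $M'=O(NM)$ and $w'=O(Nw)$. Besides at most $N$ copies of $P$, there are $O(N^2M^2w)$ requests. So the size is polynomial for fixed $g$.

*Proof of (a).* Let $(x,y)$ be a solution. Let $S_1\subseteq\mathcal S$ contain, in each period of cell $i$, the early step if $x_i=1$ and the late step if $x_i=0$. Define $S_2$ from $y$ in the same way. Along $S_d$ the phases never decrease. At tied cells this follows from the ties, and at the others from $\varphi_i-1=\varphi_{i-1}+w$. So the steps of $S_d$ are at least $f$ apart.

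For $s\in S_d$ we start a fetch of $b_{d,s}$ at time $s$. If there are probes $t$ with $u_d(t)\le s$, we also load $b_{d,s}$ at the beginning and evict it right after the last of them. All other new blocks are loaded at the beginning as well. The initial loading takes at most $W$ fetches per disk and fits into the first $W$ periods. The ballast is evicted after the last probe, and everything else at time $M'f$. This serves all requests to new blocks.

After the last probe, the new blocks occupy at most $2K$ locations. Consider any other step $\tau$, and let $t\ge\tau$ be the next probe, belonging to cell $i$. Let $s\in S_d$ satisfy $t<s<u_d(t)$. By monotonicity, every probe $t'$ with $u_d(t')\le s$ precedes $t$, and hence precedes $\tau$. So $b_{d,s}$ occupies no location in step $\tau$.

We count these $s$ for $d=1$. There is one in each of the $e_1-1$ periods strictly between those of $t$ and $u_1(t)$. There are $1-x_i$ in the period of $t$, and $\alpha_ix_{i+L_1}$ in the period of $u_1(t)$. The count for $d=2$ is analogous. By (4) and (3), the total is
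$$\Lambda-c_i-x_i-y_i+\alpha_ix_{i+L_1}+\beta_iy_{i+L_2}\ \ge\ \Lambda .$$
So the new blocks never occupy more than $2K$ locations.

The copies of $P$ have disjoint time ranges of length $Mf$ within $[0,M'f]$. We serve each by its strict execution. In total, at most $\kappa+2K=\kappa'$ locations are used.

*Proof of (b).* Fix any execution. Let $X_d(\tau)$ be the number of fetches that disk $d$ starts before time $\tau$, and put $z_d(j,\varphi)=X_d(jf+\varphi)-j$. A half-open interval of length $af$, with $a$ an integer, contains at most $a$ starts. So for $j\le j'$,
$$z_d(j',\varphi')\le z_d(j,\varphi)+1,\qquad\text{and}\qquad z_d(j',\varphi')\le z_d(j,\varphi)\ \text{ if }\varphi'\le\varphi. \tag{5}$$
Define
$$z_{d,i}=z_d(J_i+M,\varphi_i),\qquad \mu_{d,i}=\min_{i'\le i}z_{d,i'},\qquad x_i=z_{1,i}-\mu_{1,i},\qquad y_i=z_{2,i}-\mu_{2,i}.$$
By (5), $x_i,y_i\in\{0,1\}$. If $i$ is tied, then $z_{1,i}\le z_{1,i-1}$, and so $x_i=\max\{0,z_{1,i}-\mu_{1,i-1}\}\le x_{i-1}$. The same holds for $y$. Since the system has no solution, $(x,y)$ violates the test of some cell $i$.

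Let $t$ be any probe of this cell. Its period is less than $J_i+M$ and its phase is at least $\varphi_i$. Thus (5) gives $z_1(t)\ge z_{1,i}=\mu_{1,i}+x_i$. If $\alpha_i=1$, then (5) gives
$$z_1(u_1(t))\le z_{1,i+L_1}\le\mu_{1,i}+x_{i+L_1}.$$
If $\alpha_i=0$, then $u_1(t)$ has phase 0, and (5) gives $z_1(u_1(t))\le\mu_{1,i}$. The same argument applies to disk 2. Hence
$$X_1(u_1(t))-X_1(t)\le e_1+\alpha_ix_{i+L_1}-x_i,$$
$$X_2(u_2(t))-X_2(t)\le e_2+\beta_iy_{i+L_2}-y_i .$$
By (4) and the violation of (3), the two right-hand sides sum to at most $\Lambda-1$.

Every new block of disk $d$ is requested in one of the steps $t,\dots,u_d(t)+f-1$. Indeed, if $b_{d,s}$ is not requested in step $t$, then $t<s+f<u_d(t)+f$. So each new block of disk $d$ that occupies no location immediately before time $t$ needs a fetch starting in $[t,u_d(t))$. There are at most $\Lambda-1$ such fetches on the two disks together. The new blocks therefore have occupancy at least $2K+1$ at *every* probe of cell $i$.

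By induction, the copy of $P$ at cell $i$ has occupancy at least $\kappa+g$ at one of these probes. At that probe the total occupancy is at least $\kappa'+g+1$. □

### 3.3 Obtaining the Gap

It remains to turn a pattern into an ordinary request sequence and to repeat it.

**Theorem 11.** *Fix $D\ge2$ and $\delta\in(0,1)$. For instances of IPC with $D$ disks, $F\le n$ and an empty initial cache, it is NP-hard to distinguish between the following cases.*

1. *There is a schedule with cache size $k$ and stall time $F$.*
2. *Every schedule with cache size $k+\lfloor D/2\rfloor-1$ has stall time greater than $n^{1-\delta}F$.*

*If the first requested block is initially in cache, the same holds with stall time 0 in case 1.*

*Proof.* Apply Lemma 10 with $g=\lfloor D/2\rfloor$ and $f=w$. Let $Q$ be one more than the largest number of blocks requested in a step. Introduce a *filler* block on one of the disks, and set $F=Qf$ and $k=\kappa+1$.

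The sequence $\sigma_0$ begins with one request to the filler. Then, for each of the $Mf$ steps, it lists the blocks requested in that step and pads the list to length $Q$ with requests to the filler. Thus every step is directly preceded by a request to the filler, and $\sigma_0$ has length $n_0=MF+1$. Let $\sigma$ consist of $R=n_0^{\lceil2/\delta\rceil}$ repetitions of $\sigma_0$, so that $n=Rn_0$. This construction takes polynomial time.

Suppose the system has a solution. We fetch the filler, unless it is already present, and keep it in cache. We serve each repetition by the strict execution of Lemma 10(a), with time stretched by the factor $Q$. This uses at most $k$ locations, and no stall occurs after the filler has arrived.

Suppose the system has no solution, and consider a schedule with cache size $k+g-1=\kappa+g$. If some repetition is served without interruption, then shrinking time by the factor $Q$ gives an execution of the pattern. By Lemma 10(b), there is a step immediately before which the blocks of the pattern occupy $\kappa+g$ locations. The filler is being served at that moment and needs one more location, a contradiction. So every repetition contains at least one unit of stall time. Since $R^\delta\ge n_0^2$ and $F<n_0$, the total stall time is at least $R>n^{1-\delta}F$. The theorem now follows from Lemma 8. □

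With an empty initial cache, the optimal stall time is at least $F$, and fetching on demand costs at most $nF$. So the factor $n^{1-\delta}$ cannot be raised beyond $n$.

**Corollary 12.** *Fix $D\ge2$ and assume P ≠ NP.*

*(a) The elapsed time has no fully polynomial-time approximation scheme.*

*(b) For an empty initial cache, the least number of extra locations that permits a polynomial-time constant-factor approximation of the stall time lies between $\lfloor D/2\rfloor$ and $D-1$. For two disks it is exactly one.*

*Proof.* (a) The instances of Theorem 11 have optimal elapsed time $n+F\le2n$ in case 1, and at least $n+F+1$ in case 2. A $(1+\frac1{3n})$-approximation would distinguish the two cases.

(b) The lower bound is Theorem 11. The upper bound is the polynomial-time algorithm of [2], which uses $D-1$ extra locations and has stall time at most $D$ times the optimum for cache size $k$. □

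## References

1. S. Albers and M. Büttner. Integrated prefetching and caching in single and parallel disk systems. *Information and Computation*, 198:24–39, 2005.
2. S. Albers, N. Garg, and S. Leonardi. Minimizing stall time in single and parallel disk systems. *Journal of the ACM*, 47(6):969–986, 2000.
3. S. Albers and C. Witt. Minimizing stall time in single and parallel disk systems using multicommodity network flows. In *Proc. APPROX-RANDOM*, LNCS 2129, 2001.
4. C. Ambühl and B. Weber. Parallel prefetching and caching is hard. In *Proc. 21st Symp. on Theoretical Aspects of Computer Science (STACS)*, LNCS 2996, 2004.
5. L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5:78–101, 1966.
6. P. Cao, E. W. Felten, A. R. Karlin, and K. Li. A study of integrated prefetching and caching strategies. In *Proc. ACM SIGMETRICS*, pages 188–196, 1995.
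7. C. Dürr and M. Hurand. Finding total unimodularity in optimization problems solved by linear programs. arXiv:cs/0602016, 2006.
8. D. A. Hutchinson, P. Sanders, and J. S. Vitter. Duality between prefetching and queued writing with parallel disks. *SIAM Journal on Computing*, 34(6):1443–1463, 2005.
9. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.
10. M. Kallahalla and P. J. Varman. PC-OPT: Optimal offline prefetching and caching for parallel I/O systems. *IEEE Transactions on Computers*, 51(11):1333–1344, 2002.
11. T. Kimbrel and A. R. Karlin. Near-optimal parallel prefetching and caching. *SIAM Journal on Computing*, 29(4):1051–1082, 2000.
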